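# A Parity Proof of the Fixed-Line Theorem in Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gleizer and Mazo proved that a linear event-triggered control system of odd dimension has a fixed line through the origin, and hence a constant sequence of inter-event times, provided that its sample map is continuous and vanishes only at the origin. Their proof rests on the fixed point property of even-dimensional real projective spaces. We prove the theorem under the same hypotheses using only linear algebra, compactness and the intermediate value theorem. The proof counts modulo two the real eigenvalues of the transition matrix whose eigenvectors have not yet triggered. When the inter-event time is itself continuous away from the origin, the same count locates a constant inter-event time by bisection.

## I. INTRODUCTION

In event-triggered control (ETC), the state is sampled when a triggering condition is met. The condition is checked either continuously (CETC) [1] or periodically (PETC) [2]. The inter-event times then depend on the state, and a basic question is whether they can be constant. For a linear plant with a scale-invariant condition, they are constant along any line through the origin that is mapped onto itself from one sample to the next.

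Work on such lines falls into two groups. The first concerns planar systems, where the direction of the state is a single angle [3], [4]. The second treats arbitrary dimension through the invariant subspaces of the transition matrices [5], [6], [7]. Most of these results give conditions to be tested on a particular system. Theorem 3 of Gleizer and Mazo [7] instead guarantees existence: in odd dimension, a continuous sample map that vanishes only at the origin always has a fixed line. It is the first theorem announced in their introduction, and we take it as the main theorem of [7]. Their closing theorem, on robust metrics, is a separate matter. Its equality clause needs a correction, given in Appendix B.

The proof in [7] is short because it cites the fixed point property of even-dimensional real projective spaces [8]. That result implies Brouwer's theorem and is usually derived from Lefschetz's. One could instead apply the hairy ball theorem to the tangential part of the sample map, but this only moves the difficulty. Milnor's elementary proof of the hairy ball theorem [9] needs polynomial approximation, the inverse function theorem and a change of variables in a multiple integral. McGrath's short proof [10] covers only three-dimensional state spaces.

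The present work uses a feature that these arguments ignore: the nonlinearity of the sample map enters through one scalar, the inter-event time. We obtain (i) a self-contained proof of the full theorem, with no fixed point theorem, degree theory or approximation; and (ii) for inter-event times continuous away from the origin, a bisection method in odd dimension and a sufficient condition for two fixed lines in even dimension.

Two ideas are borrowed. Searching over time rather than over states was proposed in [7, Remark 3] as a way of finding fixed lines. The persistence of eigenvalues of odd multiplicity is classical in bifurcation theory [11]. The closest work of that kind is by Benevieri, Calamai, Furi and Pera [12, Theorems 3.6 and 4.2]. They express a Brouwer degree through sign changes of the characteristic polynomial and derive a continuation theorem in odd dimension. We use these sign changes directly. No result from these papers is needed below.

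Notation is fixed in §II, and the model and problem in §III. The theorem is proved in §IV, with the proof of one lemma in Appendix A. Bisection is treated in §V, examples in §VI, and conclusions in §VII.

## II. MATHEMATICAL PRELIMINARIES

The closure and boundary of a set $\mathcal X$ are $\operatorname{cl}(\mathcal X)$ and $\partial\mathcal X$. As in [7], an *o-line* is a line through the origin. An o-line $\ell$ is *fixed* by $f$ if $f(\ell)=\ell$. A function $\theta$ is *scale-invariant* if $\theta(\alpha x)=\theta(x)$ for all real $\alpha\ne0$. Eigenvectors are real and nonzero. Eigenvalues and roots are counted with algebraic multiplicity.

A real polynomial $p$ changes sign exactly at its roots of odd multiplicity. Thus, if $p(\alpha)p(\beta)\ne0$ and $p$ has $k$ roots in $(\alpha,\beta)$, then

$$(-1)^k=\operatorname{sign}\big(p(\alpha)p(\beta)\big).\tag{1}$$

## III. EVENT-TRIGGERED CONTROL AND ITS SAMPLE MAP

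Between samples, the state $\xi(t)\in\mathbb R^n$ obeys $\dot\xi(t)=A\xi(t)+BK\xi(t_i)$. Hence $\xi(t_i+s)=M(s)\xi(t_i)$, where

$$M(s)=I+G(s)C,\qquad G(s):=\int_0^s e^{At}\,dt,\qquad C:=A+BK.\tag{2}$$

Let $\mathcal T$ be the set of checking times, $\mathbb R_+$ for CETC and $h\mathbb N$ for PETC. Given a triggering matrix $Q(s)$ and a maximum inter-event time $\bar\tau\in\mathcal T$, the inter-event time from the sample $x$ is

$$\tau(x)=\inf\left\{s\in\mathcal T\ \middle|\ \begin{bmatrix}M(s)x\\x\end{bmatrix}^{\mathsf T}Q(s)\begin{bmatrix}M(s)x\\x\end{bmatrix}>0\ \text{ or }\ s=\bar\tau\right\}.$$

As in [7], $\tau$ is assumed positive. We use only that it is scale-invariant and takes values in $(0,\bar\tau]$. The *sample map* is

$$f(x):=M(\tau(x))\,x,\tag{3}$$

and it satisfies $f(\alpha x)=\alpha f(x)$ for all real $\alpha$.

**Problem Statement.** For odd $n$ and continuous $f$, show by elementary means that $f(x)=\lambda x$ for some $x\ne0$ and $\lambda\in\mathbb R$. Continuity of $\tau$ is not assumed.

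## IV. QUALITATIVE ANALYSIS: EXISTENCE OF A FIXED O-LINE

**Theorem 1** ([7, Theorem 3]). *Let the sample map (3) be continuous, with $f(x)\ne0$ whenever $x\ne0$. If $n$ is odd, then $f$ has a fixed o-line.*

The idea is to watch the real eigenvectors of $M(s)$ as $s$ grows. At $s=0$ none has triggered, and at $s=\bar\tau$ all have. Real eigenvalues appear and disappear in pairs, so when $n$ is odd some eigenvector of $M(s)$ must trigger exactly at time $s$.

### A. Counting late eigenvalues

Let $\theta:\mathbb R^n\setminus\{0\}\to[0,\bar\tau]$ be continuous and scale-invariant. When $\tau$ is continuous away from the origin, one can take $\theta=\tau$.

**Definition 1.** A time $s\in[0,\bar\tau]$ is *stationary* if $\theta(x)=s$ for some eigenvector $x$ of $M(s)$. For each $s$ and each distinct real eigenvalue of $M(s)$, choose any one eigenvector $x$, and call the eigenvalue *late* if $\theta(x)>s$. Let $m(s)$ be the number of late eigenvalues, with multiplicity.

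**Lemma 1.** *If $[a,b]\subseteq[0,\bar\tau]$ contains no stationary time, then $m(a)\equiv m(b)\pmod 2$.*

*Proof.* Put $p_s(\lambda):=\det(\lambda I-M(s))$ and

$$\mathcal Z_\pm:=\{(s,\lambda)\in[a,b]\times\mathbb R\mid M(s)x=\lambda x\text{ for some unit }x\text{ with }\pm(\theta(x)-s)\ge0\}.$$

Both sets are compact, being projections of closed bounded sets of triples $(s,\lambda,x)$. Their union is the zero set of $p_s(\lambda)$ in $[a,b]\times\mathbb R$.

They are also disjoint. Otherwise, one eigenspace of some $M(s)$ contains unit vectors $x,y$ with $\theta(x)\ge s\ge\theta(y)$. Replacing $y$ by $-y$ if necessary, the segment from $x$ to $y$ avoids the origin. It consists of eigenvectors, and $\theta$ takes the value $s$ on it, so $s$ is stationary, a contradiction. It follows that $\lambda$ is late at time $s$ exactly when $(s,\lambda)\in\mathcal Z_+$.

Fix $s_0\in[a,b]$. Choose disjoint intervals $[\alpha_j,\beta_j]$ of positive length, one centered at each distinct late root of $p_{s_0}$ and containing no other root. Let $\mathcal U$ be the union of their interiors. The compact sets

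$$\mathcal Z_+\setminus(\mathbb R\times\mathcal U)\qquad\text{and}\qquad\mathcal Z_-\cap(\mathbb R\times\operatorname{cl}(\mathcal U))$$

have no point with $s=s_0$, and hence none with $s$ near $s_0$. For such $s\in[a,b]$, no endpoint $\alpha_j$ or $\beta_j$ is a root of $p_s$, and the roots in $\mathcal U$ are exactly the late ones. By (1),

$$(-1)^{m(s)}=\operatorname{sign}\prod_j p_s(\alpha_j)\,p_s(\beta_j),$$

where an empty product is $1$. The product is nonzero and continuous in $s$. Thus the parity of $m$ is locally constant, and therefore constant on $[a,b]$. ∎

### B. Proof of the theorem

The function $\tau$ can jump while $f$ stays continuous (Example 2). The next lemma, proved in Appendix A, removes such jumps without changing $f$. It is not needed if $\tau$ is continuous away from the origin.

**Lemma 2.** *Let $n\ge3$ be odd, $C$ nonsingular and $f$ continuous. Then there is a continuous scale-invariant $\theta:\mathbb R^n\setminus\{0\}\to[0,\bar\tau]$ such that $f(x)=M(\theta(x))x$ for all $x\neq0$.*

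*Proof of Theorem 1.* It suffices to find $x\ne0$ with $f(x)=\lambda x$. Indeed, $\lambda\ne0$ by hypothesis, so $f$ then maps the o-line through $x$ onto itself.

If $n=1$, any $x\neq0$ will do. If $Cx=0$ for some $x\ne0$, then $f(x)=x$ by (2). In all other cases, take $\theta$ from Lemma 2.

Suppose that no time is stationary. Since $M(0)=I$ and $0$ is not stationary, $\theta$ is positive everywhere, so $m(0)=n$. Since $\theta\le\bar\tau$, we have $m(\bar\tau)=0$. As $n$ is odd, this contradicts Lemma 1. Hence some eigenvector $x$ of some $M(s)$ has $\theta(x)=s$, and $f(x)=M(s)x=\lambda x$. ∎

## V. QUANTITATIVE ANALYSIS: A BISECTION APPROACH

Lemma 1 also tells where the inter-event times of fixed o-lines lie.

**Corollary 1.** *Suppose that $\tau$ is continuous on $\mathbb R^n\setminus\{0\}$ and that $f(x)\ne0$ for $x\ne0$. Take $\theta=\tau$ in Definition 1.*

*(i) If $n$ is odd, then $k$ exact eigendecompositions and at most $kn$ evaluations of $\tau$ give a closed interval of length $2^{-k}\bar\tau$ containing the inter-event time of a fixed o-line.*

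*(ii) If $n$ is even and $m(s)$ is odd at some nonstationary time $s$, then there are two fixed o-lines, one with inter-event time below $s$ and one above.*

*Proof.* Every stationary time is the inter-event time of a fixed o-line. By Lemma 1, a closed interval contains such a time whenever $m$ has different parities at its ends. Moreover, $m(0)=n$ and $m(\bar\tau)=0$.

For (i), start from $[0,\bar\tau]$, evaluate $m$ at the midpoint, keep the half whose ends have different parities, and repeat. For (ii), use the intervals $[0,s]$ and $[s,\bar\tau]$. ∎

## VI. NUMERICAL EXAMPLES

Both examples can be checked by hand. The first shows why Lemma 1 concerns only parity.

**Example 1.** Take $Q=0$ and $\bar\tau=1$, so that $\tau\equiv1$, and

$$A=\begin{bmatrix}0&1&0\\0&0&0\\0&0&0\end{bmatrix},\qquad BK=\begin{bmatrix}0&0&0\\-1&-7/4&0\\0&0&-1/2\end{bmatrix}.$$

Then $M(s)=I+s\operatorname{diag}(L(s),-1/2)$, where the $2\times2$ block $L(s)$ has determinant $1$ and trace $-(7/4+s/2)$. For $s\in[0,1]$, the eigenvalues of $L(s)$ are real exactly when $s\ge1/2$. Therefore:

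| $s$ | $0$ | $(0,1/2)$ | $[1/2,1)$ | $1$ |
|---|---|---|---|---|
| $m(s)$ | 3 | 1 | 3 | 0 |

The count changes three times, but its parity changes only at the stationary time $s=1$.

The second example shows that the hypotheses of Theorem 1 allow a discontinuous $\tau$.

**Example 2.** Take PETC with $h=1$, $\bar\tau=2$ and

$$A=\begin{bmatrix}0&2\pi&0\\-2\pi&0&0\\0&0&0\end{bmatrix},\qquad B=I,\qquad K=-A-\tfrac14I.$$

Trigger when the held sample satisfies $x_3^2>0$. Then $\tau=2$ on the plane $x_3=0$ and $\tau=1$ elsewhere. Since $M(k)=\operatorname{diag}(1,1,1-k/4)$ for $k=1,2$, the sample map is the invertible linear map $\operatorname{diag}(1,1,3/4)$. Lemma 2 replaces $\tau$ by $\theta\equiv1$.

## VII. DISCUSSION AND CONCLUSIONS

Under the hypotheses of [7, Theorem 3], a fixed o-line exists for essentially the same reason that a real polynomial of odd degree has a real root. The proof needs no assumption of simple eigenvalues, stability or transversal triggering, and it applies to every bounded, positive, scale-invariant sampling rule.

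The argument relies on the form $M(\tau(x))x$ with scalar $\tau$. It does not reprove the fixed point property for arbitrary maps of projective space, which the theorem does not require. Corollary 1 assumes exact arithmetic and bounds only the error in the inter-event time. The accuracy of the corresponding eigenvector is not addressed here.

## APPENDIX

### A. Proof of Lemma 2

By (2), $M(t)-M(s)=e^{As}G(t-s)C$. Since $G(r)/r\to I$ as $r\to0$, there is $\delta>0$ such that

$$M(t)x\ne M(s)x\qquad\text{whenever }x\ne0\text{ and }0<|t-s|\le\delta.\tag{4}$$

*Continuity on a half-space.* As $n$ is odd, $w^{\mathsf T}A=\mu w^{\mathsf T}$ for some real $\mu$ and real $w\ne0$. By (2) and (3),

$$w^{\mathsf T}(f(x)-x)=(w^{\mathsf T}Cx)\int_0^{\tau(x)}e^{\mu t}\,dt.$$

The integral is a continuous, strictly increasing function of its upper limit, so that function has a continuous inverse. Hence $\tau$ is continuous on the open half-space $\mathcal H:=\{x\mid w^{\mathsf T}Cx>0\}$.

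*Extension to the boundary.* Fix $x\in\operatorname{cl}(\mathcal H)\setminus\{0\}$. Let $a\le b$ be the lower and upper limits of $\tau(y)$ as $y\to x$ within $\mathcal H$. If $t\in(a,b)$, then every ball about $x$ meets $\mathcal H$ in a convex set on which $\tau$ takes values below and above $t$, and hence the value $t$. Continuity of $f$ then gives $f(x)=M(t)x$ for all $t\in(a,b)$. By (4), this forces $a=b$.

Call the common limit $\theta(x)$. As an extension by limits, $\theta$ is continuous on $\operatorname{cl}(\mathcal H)\setminus\{0\}$. It takes values in $[0,\bar\tau]$, is invariant under positive scaling, and satisfies $f(x)=M(\theta(x))x$.

*Gluing the two halves.* On $\partial\mathcal H\setminus\{0\}$, put $d(x):=\theta(x)-\theta(-x)$. There,

$$M(\theta(-x))x=-f(-x)=f(x)=M(\theta(x))x,$$

so $d$ takes no value in $(0,\delta]$, by (4). But $d$ is continuous and odd, and its domain is connected because $n\ge3$. Its range is thus an interval symmetric about $0$, which must be $\{0\}$. Setting $\theta(-x):=\theta(x)$ therefore extends $\theta$ consistently and continuously to $\mathbb R^n\setminus\{0\}$. The extension is scale-invariant, and $f(x)=M(\theta(x))x$ still holds because $f$ is odd. ∎

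### B. The robust-metric theorem of [7]

This part is independent of Theorem 1. We first recall the definitions used in [7, Theorem 10].

For a PETC system $\mathcal S$, the *behavior* of a state is its sequence of inter-event times. Let $\mathcal X_\sigma$ be the set of states with the periodic behavior $\sigma^\omega=\sigma\sigma\cdots$. This behavior is *unstable* if $\mathcal X_\sigma$ has empty interior. It is *absolutely unstable* if, in addition, the states whose behavior contains the block $\sigma^k$ for every $k$ form a null set.

The graph $\mathcal S_l$ has the length-$l$ prefixes of behaviors as nodes, with edges $y_1\cdots y_l\to y_2\cdots y_{l+1}$. Its behaviors are the sequences of first letters along infinite paths. For a set of behaviors, $V$ is the infimum of the lower limits of either their terms or their running averages. Then $\operatorname{Rob}V(\mathcal S)$ is $V$ after the unstable behaviors are removed from $\mathcal S$. Likewise, $\operatorname{Rob}V(\mathcal S_l)$ is $V$ after the simple cycles that are absolutely unstable in $\mathcal S$ are removed from $\mathcal S_l$.

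Theorem 10 of [7] first asserts that $\operatorname{Rob}V(\mathcal S_l)\le\operatorname{Rob}V(\mathcal S)$. As shown there, this holds because every behavior retained for $\mathcal S$ is retained for $\mathcal S_l$. It also asserts equality under the following hypothesis.

**(H)** Every strongly connected component of $\mathcal S_l$ is a simple cycle or a single node, and the cycle $\sigma^\omega$ attaining $\operatorname{Rob}V(\mathcal S_l)$ is a behavior of $\mathcal S$.

The statement in [7] mentions only simple cycles. We include single nodes because [7] applies it to the graph $\mathcal S_2$ of its Fig. 5, which has one. Our counterexample has that same graph.

**Proposition 1.** *(i) Under (H), equality can fail. (ii) Under (H), equality holds if $M(h),M(2h),\dots,M(\bar\tau)$ are nonsingular and "unstable" is redefined throughout to mean that $\mathcal X_\sigma$ is a null set.*

*Proof.* (i) Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $R(\zeta,z):=(e^{\mathrm i}\zeta/2,\ z/8)$. The map $(R+I/2)(I-R)^{-1}$ multiplies $\zeta$ by a complex number other than $0$ and $1$, and $z$ by $5/7$. It therefore equals $e^A$ for a real matrix $A$, and $G(1)$ is invertible because $AG(1)=e^A-I$. With $B=I$ and $K=G(1)^{-1}(R-I)-A$, we get

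$$M(1)=R,\qquad M(2)=R+e^A(R-I)=-I/2.$$

Take $h=1$ and $\bar\tau=2$, and trigger when the held sample satisfies $(\operatorname{Re}\zeta)^2>z^2$. The region where $\tau=2$ is invariant, so every behavior is $1^\omega$ or has the form $1^k2^\omega$. Moreover,

$$\mathcal X_1=\{(\zeta,z)\mid|\operatorname{Re}(e^{\mathrm ij}\zeta)|>4^{-j}|z|\text{ for all }j\ge0\}.$$

This set has empty interior, because it misses the planes $\operatorname{Re}(e^{\mathrm ij}\zeta)=0$, whose union is dense. It nevertheless has positive measure. Indeed, for fixed $|\zeta|>0$ and $|z|\le|\zeta|/2$, the $j$-th condition excludes a fraction at most $\frac2\pi\arcsin(4^{-j}/2)\le4^{-j}/2$ of the arguments of $\zeta$. These fractions sum to at most $2/3$.

Thus $1^\omega$ is an unstable behavior of $\mathcal S$ that is not absolutely unstable. The graph $\mathcal S_2$ is $11\to12\to22$, with loops at $11$ and $22$. So (H) holds, while $\operatorname{Rob}V(\mathcal S_2)=1$ and $\operatorname{Rob}V(\mathcal S)=2$.

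(ii) Under (H), every infinite path ends in a simple cycle, so every behavior is eventually periodic. If such a behavior contains $\sigma^k$ for all $k$, then it ends in $\sigma^\omega$. The states with such a behavior lie in countably many preimages of $\mathcal X_\sigma$ under invertible linear maps.

If $\mathcal X_\sigma$ were null, the minimizing cycle $\sigma^\omega$ would therefore be absolutely unstable and would have been removed from $\mathcal S_l$. Hence $\mathcal X_\sigma$ is not null, and $\sigma^\omega$ is retained for $\mathcal S$. This gives $\operatorname{Rob}V(\mathcal S)\le\operatorname{Rob}V(\mathcal S_l)$, and the reverse inequality follows by inclusion as before. ∎
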